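\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mis}{\operatorname{mis}}

\begin{document}

\title{A Short Proof of the Recovery Threshold in the\\ Multi-View Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the recovery of two equal-sized communities from several correlated graphs on $n$ common nodes. Zhang, Ma, Zhang, Wang and Li placed the threshold for this problem at $nI=2\log n$, where $I$ is the R\'enyi divergence of order $1/2$ between the within-community and between-community laws. We give a short, self-contained proof of both directions. (i) Above the threshold, convexity turns the usual union bound into a geometric series (Theorem~1). (ii) Below the threshold, we show that redrawing the edges of a random node from a law that ignores the labels barely changes the distribution of the graphs. This operation can therefore be repeated many times, after which the labels of the chosen nodes can only be guessed (Theorem~2). The argument needs no regularity assumptions, and it shows that every estimator misclassifies polynomially many nodes with probability tending to one.
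\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} stochastic block model (SBM) is the standard setting in which to ask how much data is needed to find the communities of a network. For one graph with two communities of equal size, exact recovery has a sharp threshold~\cite{ABH,MNS}. Often, however, the same nodes are observed through several graphs that depend on one another. Zhang, Ma, Zhang, Wang and Li~\cite{ZMZWL} formulated the multi-view SBM (MVSBM) for this situation. Their main result is that exact recovery is achievable when $\lim nI/\log n>2$, while every estimator makes more than one error on average when $\lim nI/\log n<2$.

The harder direction is the second, and equal community sizes are part of the difficulty. A single node with misleading edges causes no error, since its label follows from the other $n-1$ labels. The established proofs therefore look for a misleading node in each community. They bound a rare event from below, control the dependence between different nodes, and check that exchanging two such nodes defeats the maximum likelihood (ML) estimator.

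We avoid this search by creating uninformative nodes ourselves. To \emph{erase} a node is to redraw all its connections from the normalized geometric mean of the two edge laws. One moment computation shows that, below the threshold, erasing a uniformly random node is undetectable. Since erasure does not use the labels, the triangle inequality extends this to many erasures, and a count of label patterns finishes the proof.

\subsection{Main contributions}
\begin{itemize}
\item We give a new proof of the impossibility result (Theorem~\ref{T2}). It uses no lower bound on a tail probability, no decoupling of nodes and no analysis of the ML estimator. Its most advanced ingredient is Pinsker's inequality.
\item The proof yields more than is stated in~\cite{ZMZWL}. It applies to arbitrary edge laws and any number of views, and it gives $n^{\Omega(1)}$ errors with high probability. It also avoids a step of the original proof that fails for exactly balanced communities (Remark~\ref{rem}).
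\item For achievability (Theorem~\ref{T1}) we keep the classical union bound and shorten only its summation, which reduces to checking two endpoints.
\end{itemize}

\subsection{Related works}
For a single graph, Abbe, Bandeira and Hall~\cite{ABH} find misleading nodes inside a set of size $n/\log^3 n$. They bound the degrees within this set to gain independence, and then estimate the tail of a difference of binomials from below. Mossel, Neeman and Sly~\cite{MNS} use a second moment argument supported by perturbation estimates for binomials. Their result also settles the critical case for one graph, which we do not treat. Recent converses for variants of the model still proceed through misleading nodes and exchanges~\cite{PK,BMOT}.

The MVSBM is a weighted SBM with weights in $\{0,1\}^D$. In that language, Theorem~\ref{T1} is due to Jog and Loh~\cite[Corollary~3.1]{JL}. Their converse gives failure probability at least $1/3$ when each nonzero weight has probability a positive constant times $(\log n)/n$. They note that their method needs bounded likelihood ratios~\cite[Remark~3.2]{JL}. General edge laws are treated by Avrachenkov, Dreveton and Leskel\"a~\cite{ADL} and, under a concavity hypothesis, by Dreveton, Fernandes and Figueiredo~\cite{DFF}. Both works draw the labels independently, so that one misleading node is enough to cause an error.

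Three earlier ideas enter our converse. First, changing the law of the edges at one node so that they hide its label is the technique of Yun and Proutiere~\cite{YP}, also adopted in~\cite{ZMZWL}. There the change of measure has a cost, which becomes the error exponent. Our observation is that the cost vanishes when the node is random and undisclosed, so that the change can be iterated. Second, our way of bounding a mixture of likelihood ratios comes from the soft-covering (channel resolvability) estimates of Hayashi~\cite{Hay}; see also Yu and Tan~\cite{YT}. Third, the inequality for $\cosh$ in Section~\ref{sec:lemma} is Bhatia's comparison of the Heinz and Heron means~\cite{Bha}. A related second moment estimate removes regularity assumptions in~\cite{ADL}. We prove what we need of each.

\section{Preliminaries and problem setup}
\subsection{Notations}
Logarithms are natural, $[n]=\{1,\dots,n\}$, and $n=2m$ tends to infinity through even values. For distributions $P,Q$ on a finite set, $\|Q-P\|=\max_{\mathcal E}|Q(\mathcal E)-P(\mathcal E)|$ is the total variation distance. If $K$ is a Markov kernel, $PK$ is the law of its output when its input has law $P$. We use two textbook facts~\cite{PW}: the contraction property $\|QK-PK\|\le\|Q-P\|$, and Pinsker's inequality
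\begin{equation}
2\|Q-P\|^2\le \E_P[L\log L], \label{eq:pinsker}
\end{equation}
valid whenever $Q$ has a density $L$ with respect to $P$.

\subsection{Multi-view Stochastic Block Model (MVSBM)}
Let $\mathcal X$ be the set of vectors in $\{-1,+1\}^n$ with $m$ entries of each sign. A family of $D$ graphs on $[n]$ is recorded as an array $\bm A$ indexed by unordered pairs of distinct nodes. The \emph{connection vector} $\bm A_{uv}\in\{0,1\}^D$ indicates which graphs contain the edge $\{u,v\}$.

\begin{definition}[MVSBM~\cite{ZMZWL}]
Let $p,q$ be distributions on $\{0,1\}^D$. In the MVSBM$(n,p,q,D)$, the label vector $\bm X$ is uniform on $\mathcal X$. Given $\bm X$, the connection vectors are independent, and $\bm A_{uv}$ has law $p$ if $X(u)=X(v)$ and law $q$ otherwise.
\end{definition}

We write $P_{\bm x}$ for the law of $\bm A$ given $\bm X=\bm x$. Note that $P_{\bm x}=P_{-\bm x}$.

\subsection{Objectives}
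An estimator $\phi$ maps $\bm A$ to a vector in $\{-1,+1\}^n$. It may be randomized and may depend on $p$ and $q$. Let $\mis(\bm y,\bm x)$ be the Hamming distance from $\bm x$ to the nearer of $\bm y$ and $-\bm y$. The number of misclassified nodes is
\[
\varepsilon_\phi(n):=\mis(\phi(\bm A),\bm X).
\]

\begin{definition}[Exact recovery]
An estimator $\phi$ achieves exact recovery if $\PP(\varepsilon_\phi(n)=0)\to1$.
\end{definition}

\section{Main results and Corollaries}
The threshold is expressed through
\[
B:=\sum_{\bm d\in\{0,1\}^D}\sqrt{p(\bm d)q(\bm d)},\qquad I:=-2\log B .
\]

\subsection{Assumptions}
The parameters $D$, $p$ and $q$ may depend on $n$ in any way. In particular, we do not need the sparsity conditions of~\cite{ZMZWL}, its bounded-ratio assumption (A1), or its separation assumption (A2).

\subsection{Main Results}
\begin{theorem}\label{T1}
If $\liminf_{n\to\infty} nI/\log n>2$, then the ML estimator achieves exact recovery.
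\end{theorem}

\begin{theorem}\label{T2}
If $\limsup_{n\to\infty} nI/\log n<2$, then there is a constant $\gamma>0$ such that
\[
\sup_\phi\,\PP\big(\varepsilon_\phi(n)\le n^\gamma\big)\to0 .
\]
In particular, for all large $n$, every estimator satisfies $\E[\varepsilon_\phi(n)]\ge n^\gamma/2>1$.
\end{theorem}

These statements contain Theorems~1 and~2 of~\cite{ZMZWL}. They are proved in Sections~\ref{sec:T1} and~\ref{sec:T2}.

\subsection{A corollary of Theorems~\ref{T1} and~\ref{T2}}
The special cases considered in~\cite{ZMZWL} inherit the stronger converse.

\begin{corollary}\label{cor}
Let $\alpha_i$ and $\beta_i$ be the edge probabilities of the $i$-th graph within and between communities, and suppose that $\max_i(\alpha_i+\beta_i)\to0$. In both theorems, $I$ may be replaced by
\begin{enumerate}
\item $(\sqrt{\alpha_1}-\sqrt{\beta_1})^2$, if $D=1$ or all the graphs coincide;
\item $\sum_{i=1}^D(\sqrt{\alpha_i}-\sqrt{\beta_i})^2$, if the graphs are independent given the labels.
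\end{enumerate}
\end{corollary}

\section{Proof of Theorem~\ref{T1}}\label{sec:T1}
The ML estimator outputs any $\bm y\in\mathcal X$ that maximizes $P_{\bm y}(\bm A)$. Condition on $\bm X=\bm x$. Up to a global sign, each $\bm y\in\mathcal X\setminus\{\pm\bm x\}$ arises from $\bm x$ by flipping $k$ labels in each community, where $1\le k\le m/2$. The laws of $\bm A_{uv}$ under $P_{\bm x}$ and $P_{\bm y}$ are $p$ and $q$, in some order, for the $2k(n-2k)$ pairs with exactly one flipped node. They agree for all other pairs. Hence
\begin{align*}
P_{\bm x}\big(P_{\bm y}(\bm A)\ge P_{\bm x}(\bm A)\big)
&\le\sum_{\bm a}\sqrt{P_{\bm x}(\bm a)P_{\bm y}(\bm a)}\\
&=B^{2k(n-2k)}=e^{-2k(m-k)I}.
\end{align*}
There are $\binom mk^2\le(em/k)^{2k}$ choices of the flipped nodes, so
\[
\PP\big(\varepsilon_{\rm ML}(n)=2k\big)\le g(k)^{2k},\quad g(k):=\frac{em}{k}\,e^{-(m-k)I}.
\]
If $I=\infty$ we are done. Otherwise $\log g$ is convex, so the maximum of $g$ on $[1,m/2]$ is attained at an endpoint and equals
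\[
\theta:=\max\big\{em\,e^{-(m-1)I},\ 2e\,e^{-mI/2}\big\}.
\]
The hypothesis gives $\theta\to0$, and therefore
\begin{equation}
\E[\varepsilon_{\rm ML}(n)]\le\sum_{k\ge1}2k\,\theta^{2k}=O(\theta^2)\to0. \label{eq:ml}
\end{equation}
Theorem~\ref{T1} follows by Markov's inequality.\hfill$\square$

\section{Proof of Theorem~\ref{T2}}\label{sec:T2}
By hypothesis, we can fix $s\in(0,1/3)$ such that
\begin{equation}
nI\le2(1-3s)\log n \label{eq:s}
\end{equation}
for all large $n$. In particular $B>0$, and
\[
r(\bm d):=\sqrt{p(\bm d)q(\bm d)}\,/B
\]
is a probability distribution. To \emph{erase} a node $u$ is to replace the vectors $\bm A_{uw}$, $w\ne u$, by fresh independent samples from $r$. Let $K$ be the Markov kernel that erases a uniformly random node. Its output is the new array alone, without the identity of that node.

\begin{lemma}\label{lem}
Under~\eqref{eq:s},
\[
\eta:=\max_{\bm x\in\mathcal X}\|P_{\bm x}K-P_{\bm x}\|=O\big(n^{-s^2/2}\big).
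\]
\end{lemma}

The lemma is proved in Section~\ref{sec:lemma}. Let $k$ and $t$ be positive integers. Draw $U_1,\dots,U_k$ uniformly from $[n]$, independently of each other and of $(\bm X,\bm A)$. Erase these nodes in turn, and call the resulting array $\bm A'$.

\subsubsection{The erasures are not noticed}
Given $\bm X=\bm x$, the array $\bm A'$ has law $P_{\bm x}K^k$. By the triangle inequality and contraction,
\[
\|P_{\bm x}K^k-P_{\bm x}\|\le\sum_{j=0}^{k-1}\|(P_{\bm x}K)K^j-P_{\bm x}K^j\|\le k\eta .
\]
Thus every estimator $\phi$ satisfies
\begin{equation}
\PP\big(\varepsilon_\phi(n)\le t\big)\le k\eta+\PP\big(\mis(\phi(\bm A'),\bm X)\le t\big). \label{eq:transfer}
\end{equation}

\subsubsection{The erased labels cannot be guessed}
Let $J$ be the number of $i\in[k]$ with $X(U_i)=+1$. Since $\bm X$ is balanced, $J$ is binomial with parameters $k$ and $1/2$, and so
\begin{equation}
\E\Big[1\Big/\tbinom kJ\Big]=(k+1)\,2^{-k}. \label{eq:J}
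\end{equation}
The $U_i$ are distinct except with probability at most $k^2/n$. When they are distinct, condition on them and on the labels of all other nodes. This determines $J$, and $(X(U_1),\dots,X(U_k))$ is uniform on the $\binom kJ$ sign patterns with $J$ plus signs. The law of $\bm A'$ is the same for all these patterns, so the pattern remains uniform when we also condition on $\phi(\bm A')$.

A $k$-element set has at most $(k+1)^t$ subsets of size at most $t$. Hence at most $2(k+1)^t$ patterns lie within distance $t$ of the restriction of $\phi(\bm A')$ or $-\phi(\bm A')$ to the erased nodes. The conditional probability that $\mis(\phi(\bm A'),\bm X)\le t$ is therefore at most $2(k+1)^t/\binom kJ$. Averaging with~\eqref{eq:J} and substituting into~\eqref{eq:transfer}, we obtain
\[
\PP\big(\varepsilon_\phi(n)\le t\big)\le k\eta+\frac{k^2}{n}+\frac{2(k+1)^{t+1}}{2^{k}} .
\]
Take $\gamma=s^2/5$, $t=\lceil n^\gamma\rceil$ and $k=t^2$. The first term is $O(n^{-s^2/10})$ by Lemma~\ref{lem}, and the other two also tend to zero. None of them depends on $\phi$, which proves Theorem~\ref{T2}.\hfill$\square$

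\begin{remark}\label{rem}
It matters that more than one node is erased. The argument in~\cite[Section~V]{ZMZWL} modifies one fixed node and asserts, in proving its Lemma~2, that this node is then misclassified with probability $1/2$. With exactly balanced communities and errors counted up to sign, this step fails, because the other labels determine the missing one. Indeed, for $nI\sim3\log n$ that argument would give $\E[\varepsilon_\phi(n)]\ge n^{-1/2-o(1)}$ for every $\phi$, whereas~\eqref{eq:ml} gives $\E[\varepsilon_{\rm ML}(n)]\le n^{-1+o(1)}$. Theorem~\ref{T2} shows that the theorem stated in~\cite{ZMZWL} is nevertheless correct.
\end{remark}

\section{Proof of Corollary~\ref{cor} and Lemma~\ref{lem}}
\subsection{Proof of Corollary~\ref{cor}}
For Bernoulli laws with means $\alpha,\beta\to0$, we have
\begin{align*}
2(1-B)&=(\sqrt\alpha-\sqrt\beta)^2+(\sqrt{1-\alpha}-\sqrt{1-\beta})^2\\
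&=(\sqrt\alpha-\sqrt\beta)^2\big(1+O(\alpha+\beta)\big),
\end{align*}
because the second square is $O((\alpha-\beta)^2)$. The same estimate follows for $I=-2\log B$. Duplicating a graph leaves $I$ unchanged, and $I$ is additive over independent graphs. In each case the stated expression is thus $(1+o(1))I$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem}}\label{sec:lemma}
By~\eqref{eq:s} we may assume $I\le1$. Fix $\bm x$, let $\E$ denote expectation under $P_{\bm x}$, and let $\mu_{uw}\in\{p,q\}$ be the law of $\bm A_{uw}$. Both $p$ and $q$ are positive on the support $\mathcal S$ of $r$. The laws obtained by erasing node $u$ and by erasing a random node therefore have densities with respect to $P_{\bm x}$, namely
\[
L_u:=\prod_{w\ne u}\frac{r(\bm A_{uw})}{\mu_{uw}(\bm A_{uw})}
\quad\text{and}\quad L:=\frac1n\sum_{u=1}^nL_u .
\]
The factors belonging to different pairs are independent, and each has mean one. We will show that $\E[L^{1+s}]$ is close to one.

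\subsubsection{Two nodes}
For $u\ne v$, the products $L_u$ and $L_v$ share only the factor of the pair $\{u,v\}$. On $\mathcal S$ we have $r^2/p=q/B^2$ and $r^2/q=p/B^2$, so
\begin{equation}
\E[L_uL_v]=\sum_{\bm d\in\mathcal S}\frac{r(\bm d)^2}{\mu_{uv}(\bm d)}\le B^{-2}=e^{I}. \label{eq:two}
\end{equation}

\subsubsection{One node}
Put $a=\E_p[(r/p)^{1+s}]$ and $b=\E_q[(r/q)^{1+s}]$. Jensen's inequality gives $a\ge1$, and hence
\[
\E[L_u^{1+s}]=a^{m-1}b^m\le(ab)^m\le\Big(\frac{a+b}2\Big)^n .
\]
On $\mathcal S$ let $\ell=\frac12\log(p/q)$, so that $r/p=e^{-\ell}/B$ and $r/q=e^{\ell}/B$. Since $r\cosh\ell=(p+q)/(2B)$, we have
\[
\E_r[\cosh\ell]\le1/B=e^{I/2}\le1+I .
\]
Comparing power series shows that $\cosh(s\ell)-1\le s^2(\cosh\ell-1)$. Consequently
\[
\frac{a+b}2=B^{-s}\,\E_r[\cosh(s\ell)]\le e^{sI/2}(1+s^2I).
\]
By~\eqref{eq:s} and $(1+2s)(1-3s)\le1-s$, it follows that
\begin{equation}
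\E[L_u^{1+s}]\le e^{s(1+2s)nI/2}\le n^{s-s^2}. \label{eq:one}
\end{equation}

\subsubsection{A random node}
Split $L$ into $L_u/n$ and the remaining terms, and use $(y+z)^s\le y^s+z^s$. Applying Jensen's inequality to the second part, under the probability measure $L_uP_{\bm x}$, gives
\begin{align*}
\E[L_uL^s]&\le n^{-s}\,\E[L_u^{1+s}]+\Big(\frac1n\sum_{v\ne u}\E[L_uL_v]\Big)^{s}\\
&\le n^{-s^2}+e^{sI},
\end{align*}
where the last step uses~\eqref{eq:two} and~\eqref{eq:one}. The average of the left side over $u$ is $\E[L^{1+s}]$. Finally, \eqref{eq:pinsker} and $s\log L\le L^s-1$ yield
\[
2s\,\|P_{\bm x}K-P_{\bm x}\|^2\le\E[L^{1+s}]-1\le n^{-s^2}+e^{sI}-1 .
\]
The right side does not depend on $\bm x$, and it is $O(n^{-s^2})$ because $I\le2(\log n)/n$.\hfill$\square$

\section{Conclusion}
Both sides of the threshold $nI=2\log n$ come from the geometric mean $\sqrt{pq}$. Its total mass controls the union bound above the threshold. After normalization, it erases nodes unnoticed below the threshold. The two proofs use only independence across node pairs and elementary inequalities.

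We have not tried to optimize the exponent $\gamma$, and the case $nI/\log n\to2$ is outside the scope of both theorems. It would be of interest to know whether erasure also gives a short proof in that critical case, or for communities of unequal sizes.

\end{document}
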